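\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,bm,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Eref}[1]{eq.~(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\Pf}{\noindent{\bf Proof:} }
\newcommand{\EndPf}{\hfill$\Box$\medskip}

\begin{document}
\sloppy

\title{Optimal Relaxation Exponent of Exchange Monte Carlo for Gaussian Restricted Isometry Constants in the Sparse Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the exchange Monte Carlo (EMC) sampler of Sakata and Kabashima for restricted isometry constants (RICs) can be accelerated by tuning its temperatures. The sampler selects $S$ columns of an $M\times N$ Gaussian matrix, and we work in the limit $S\to\infty$, $N/S\to\infty$, $S\log(N/S)/M\to0$. Let the target inverse temperature be a fixed multiple $r$ of the one at which the leading-order entropy of submatrices vanishes. With high probability, the smallest relaxation time (inverse spectral gap) over all temperature ladders containing the target is $\binom NS^{B(r)+o(1)}$. Here $B(r)=r^2/3$ for $r\le3/4$, $B(r)=1/4-(1-r)^2$ for $3/4\le r\le1$, and $B(r)=1/4$ for $r\ge1$. The lower bound covers ladders of any length, even when they depend on the matrix. Equally spaced ladders approach the optimal exponent. In particular, at the zero-point of the entropy, which defines the RIC, optimally tuned EMC relaxes in the fourth root of the time of exhaustive search, while the sampler without exchanges has a strictly larger exponent.
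\end{abstract}

\section{Introduction}

Compressed sensing recovers an $S$-sparse vector from its image under a matrix $\bm A\in\mathbb R^{M\times N}$. Uniform recovery guarantees are commonly stated through restricted isometry constants (RICs) \cite{CT}, which are determined by the extreme eigenvalues of $\binom NS$ Gram matrices. For Gaussian matrices there are upper bounds on RICs \cite{BCT,BT,Stojnic}, lower bounds \cite{LXG}, and exact asymptotics for fixed or slowly growing $S$ \cite{CJL,DJPY}.

Sakata and Kabashima \cite{SK} proposed to count the submatrices with a given extreme eigenvalue and to locate the RIC where this entropy vanishes. They evaluated the entropy by a replica symmetric calculation and by exchange Monte Carlo (EMC) sampling \cite{Geyer,HN}, also called parallel tempering. The sampler is the part of their scheme that applies to an individual matrix, and it supplies their numerical evidence that the replica symmetric curve is an outer bound. Its use rests on the expectation that exchanges between temperatures release the sampler from local optima.

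This paper determines how far that expectation can be met for Gaussian matrices when $S\to\infty$, $N/S\to\infty$ and $S\log(N/S)/M\to0$. We measure inverse temperature $r$ in units such that the leading-order entropy vanishes at $r=1$. Among all ladders of temperatures that contain a fixed $r>0$, the best relaxation time is $\binom NS^{B(r)+o(1)}$ with high probability, where
\begin{align}
B(r)=\max_{0\le u\le1}\Big\{\frac{u^2}4-(u-r)_+^2\Big\}=
\begin{cases}
r^2/3&0\le r\le3/4,\\
1/4-(1-r)^2&3/4\le r\le1,\\
1/4&r\ge1.
\end{cases}
\label{eq:B}
\end{align}
The lower bound comes from a trap whose boundary has small weight at every temperature simultaneously. The upper bound shows that no deeper trap exists. Both bounds carry over, with an arbitrarily small error in the exponent, to the proportional setting of \cite{SK} when $S/N$ is a sufficiently small constant.

Tempering is known to mix rapidly for the mean-field Ising model \cite{MZ} and slowly for the mean-field Potts model \cite{BR} and for random energy models \cite{EL}. General criteria are given in \cite{WSH1,WSH2} and recently in \cite{Rudzis}. For problems of selecting a subset, bottlenecks defined by an overlap have been found for cliques \cite{Jerrum,CMZ} and for planted sparse principal components \cite{BWZ,GJS}; the results of \cite{CMZ} include simulated tempering. Our lower bound is an argument of this kind. An exact relaxation exponent is known for the Metropolis dynamics of the random energy model \cite{FIKP}. We know of no earlier relaxation bound for the sampler of \cite{SK}, and of no earlier determination of the exponent of optimally tuned tempering in a submatrix selection problem.

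\section{Restricted isometry constant and EMC sampling}

Let $\Omega$ be the family of $S$-element subsets of $\{1,\dots,N\}$, and let $\bm A_T$ consist of the columns of $\bm A$ indexed by $T$.

\begin{defi}[Restricted isometry constants]
The upper and lower RICs of $\bm A$ are
\[
\delta_S^{\max}=\max_{T\in\Omega}\lambda_{\max}(\bm A_T\tp\bm A_T)-1,\qquad
\delta_S^{\min}=1-\min_{T\in\Omega}\lambda_{\min}(\bm A_T\tp\bm A_T).
\]
\end{defi}

In \cite{SK}, a set $T$ receives the weight $\exp\{-N\mu\lambda(\bm A_T\tp\bm A_T)/2\}$, with $\lambda=\lambda_{\min}$ for $\mu>0$ and $\lambda=\lambda_{\max}$ for $\mu<0$. A {\em ladder} is a list $\mu_0,\dots,\mu_n$ of parameters of one sign, ordered by modulus, with zero allowed. Let $\Pi$ be the product of the corresponding probability measures on $\Omega$.

\begin{defi}[EMC chain]
The state is $\bm x\in\Omega^{n+1}$. With probability $1/2$, a step does nothing. With probability $1/4$, it proposes a local update: in a uniformly chosen coordinate of $\bm x$, a uniformly chosen member is replaced by a uniformly chosen non-member. With probability $1/4$, it proposes to exchange a uniformly chosen pair of adjacent coordinates. A proposal $\bm y$ is accepted with probability $\min\{1,\Pi(\bm y)/\Pi(\bm x)\}$. For $n=0$ the exchange does nothing, and we call the chain naive Monte Carlo.
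\end{defi}

These are the acceptance rules of \cite[Appendix B]{SK}. The local proposal is left unspecified there, and our lower bound will allow much more general updates. If $P$ is the transition matrix, the {\em relaxation time} is
\begin{align}
\tau=\sup_{f}\frac{{\rm Var}_\Pi f}{\mathcal E(f)},\qquad
\mathcal E(f)=\frac12\sum_{\bm x,\bm y}\Pi(\bm x)P(\bm x,\bm y)\{f(\bm x)-f(\bm y)\}^2,
\label{eq:tau}
\end{align}
where $f$ ranges over nonconstant functions. For an irreducible lazy reversible chain, the total variation mixing time from the worst initial state is at least $(\tau-1)\log2$, and
\begin{align}
\Big|\frac{P^k(\bm x,\bm y)}{\Pi(\bm y)}-1\Big|\le\frac{e^{-k/\tau}}{\min\Pi}
\label{eq:mix}
\end{align}
for all $k,\bm x,\bm y$ \cite[Ch.~12]{LP}. Our exponents are therefore also those of the mixing time.

\section{Problem setup and formalism}

The entries of $\bm A$ are independent Gaussians of mean $0$ and variance $1/M$. Put $L=\log(N/S)$, $H=SL$ and $\delta=2\sqrt{H/M}$. Throughout, we consider a sequence of dimensions with
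\begin{align}
S\to\infty,\qquad L\to\infty,\qquad\delta\to0.
\label{eq:regime}
\end{align}
``With high probability'' (w.h.p.) means with probability $1-O(1/S)$ over $\bm A$. We write $a\lesssim b$ for $a\le e^{o(H)}b$. Error terms are deterministic and uniform over the sets and matrices involved, but may depend on constants that have been declared fixed. Note that $C^SN^C\lesssim1$ for fixed $C$, and that
\[
\log\binom{N'}s=sL+O(S)=sL+o(H)\qquad(0\le s\le S,\ N/4\le N'\le N).
\]
In particular $\binom NS=e^{(1+o(1))H}$.

We treat both RICs at once. Let $\sigma=1$ for $\mu<0$ and $\sigma=-1$ for $\mu>0$, and define
\[
\bm G=\sigma(\bm A\tp\bm A-\bm I)/\delta,\qquad\xi(K)=\lambda_{\max}(\bm G_K),\qquad r=\frac{N|\mu|}{M\delta}.
\]
For a symmetric matrix, the subscript $K$ denotes the principal submatrix, padded with zeros when necessary. The level $\xi(K)$ is nondecreasing in the nonempty set $K$. The measure of \cite{SK} becomes
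\[
\pi_r(T)=\frac{e^{2rH\xi(T)}}{Z_r},\qquad Z_r=\sum_{T\in\Omega}e^{2rH\xi(T)},
\]
and we describe a ladder by its rungs $0\le r_0\le\dots\le r_n$.

Our basic tool is a likelihood ratio. Fix an integer $R\ge2$. For $|K|\le S$, let $\mathcal V_K$ be the set of symmetric matrices supported on $K\times K$ with rank at most $R$ and Frobenius norm at most $3$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Let $\ell(\bm V)$ be the density, relative to the law of $\bm A$, of a matrix with independent centered Gaussian rows of covariance $(\bm I+\sigma\delta\bm V)/M$. Taking a marginal of a Gaussian vector restricts its covariance, so
\begin{align}
\E[\ell(\bm V)\mid\bm A_J]=\ell(\bm V_J)\quad\text{for every }J.
\label{eq:marginal}
\end{align}
Choose a $(1/L)$-net $\mathcal N_K\subseteq\mathcal V_K$ for the nuclear norm. By discretizing $R$ eigenvalues and eigenvectors, we can take $|\mathcal N_K|\le(CRL)^{R(S+1)}\lesssim1$. For $J\subseteq K$ put
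\[
Y(K|J)=\max_{\bm V\in\mathcal N_K}\frac{\ell(\bm V)}{\ell(\bm V_J)},\qquad
F(\bm V)=2\,{\rm tr}(\bm{VG})-\|\bm V\|_F^2.
\]
Given $T_1,\dots,T_m\in\Omega$ that contain $K$, let $T_a'=K\cup(T_a\setminus\bigcup_{b\ne a}T_b)$.

\begin{lemma}
\label{lem:basic}
Fix $R\ge2$ and $m\ge1$. W.h.p., for all $s\le S$, all $J\subseteq K$ with $|K|\le S$ and all $\bm V\in\mathcal V_K$, we have $\|\bm G_K\|\le3$ and
\begin{align}
e^{H\{F(\bm V)-F(\bm V_J)\}}&\lesssim Y(K|J),\label{eq:Y}\\
\sum_{|U|=s}Y(U|\emptyset)&\lesssim e^{sL},\label{eq:one}\\
Y(K|\emptyset)\sum_{T\in\Omega:\,T\cap K=J}Y(T|J)&\lesssim e^{(|K|+S-|J|)L},\label{eq:two}\\
\sum_{T_1,\dots,T_m\supseteq K}\ \prod_{a=1}^mY(T_a'|K)&\lesssim e^{\{|K|+m(S-|K|)\}L}.\label{eq:many}
\end{align}
\end{lemma}

\Pf
For $T\in\Omega$, all singular values of $\bm A_T$ are within $\sqrt{S/M}+\delta$ of $1$, except with probability $2e^{-M\delta^2/2}=2e^{-2H}$ \cite{DS}. Since $\sqrt{S/M}=o(\delta)$, a union bound gives $\|\bm G_K\|\le3$. On this event, with $\bm X=\sigma\delta\bm V$,
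\[
\log\ell(\bm V)=\frac M2\Big[{\rm tr}\big\{(\bm I-(\bm I+\bm X)^{-1})(\bm I+\sigma\delta\bm G)\big\}-\log\det(\bm I+\bm X)\Big]
=H\{F(\bm V)+O(\delta)\}.
\]
Here we used $\bm I-(\bm I+\bm X)^{-1}=\bm X-\bm X^2(\bm I+\bm X)^{-1}$, the expansion $x/(1+x)-\log(1+x)=-x^2/2+O(|x|^3)$, and $M\delta^2=4H$. Restriction to $J$ does not increase the nuclear norm. Hence replacing $\bm V$ by a nearest net point changes $F(\bm V)$ and $F(\bm V_J)$ by $O(1/L)$, which proves \Eref{eq:Y}.

By \Eref{eq:marginal}, the conditional mean of $Y(K|J)$, given all columns outside $K\setminus J$, is at most $|\mathcal N_K|$. Every summand in eqs.~(\ref{eq:one})--(\ref{eq:many}) thus has expectation $\lesssim1$. For \Eref{eq:two}, including its prefactor, condition on $\bm A_K$. For \Eref{eq:many}, do the same and note that the sets $T_a'\setminus K$ are disjoint. Now sum over all $K$ and $J$ of given sizes, and apply Markov's inequality with a factor $e^{S}$ for each of the $O(S^2)$ choices of sizes.
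\EndPf

Eqs.~(\ref{eq:Y}) and (\ref{eq:one}) give
\begin{align}
F(\bm V)\le|K|/S+o(1)\qquad(\bm V\in\mathcal V_K).
\label{eq:F}
\end{align}
It follows that the squares of any $R$ or fewer eigenvalues of $\bm G_K$ sum to at most $|K|/S+o(1)$. Indeed, let $\bm W$ be the corresponding spectral part. If $\|\bm W\|_F\le3$, take $\bm V=\bm W$. Otherwise $\bm V=3\bm W/\|\bm W\|_F$ contradicts \Eref{eq:F}. Applying this to $K$ and to a single element of $K$, we find
\begin{align}
-o(1)\le\xi(K)\le1+o(1)\qquad(1\le|K|\le S).
\label{eq:range}
\end{align}

\section{Landscape analysis for Gaussian random matrix}

The traps are built around sets that reach the largest level allowed by \Eref{eq:F} and whose columns all contribute equally to it. Let $\bm v_K$ be the unit vector that is constant and positive on $K$ and zero elsewhere.

\begin{lemma}
\label{lem:flat}
Fix $u\in(0,1]$. W.h.p.\ there are two disjoint sets $K$ of size $\lceil u^2S\rceil$ such that $\|\bm G_K-u\bm v_K\bm v_K\tp\|=o(1)$.
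\end{lemma}

The proof is in Appendix~\ref{app:flat}. We call such a set {\em $u$-flat}. Every nonempty subset $J$ of a $u$-flat set $K$ has $\xi(J)=u|J|/|K|+o(1)$. Flat sets also determine the free entropy to leading order. Let $z(r)=1+r^2$ for $r\le1$ and $z(r)=2r$ for $r\ge1$, and write $\bar r=\min\{r,1\}$.

\begin{lemma}
\label{lem:Z}
W.h.p., $\max_T\xi(T)=1+o(1)$, and $\log Z_r=\{z(r)+o(1)\}H$ uniformly on bounded intervals of $r\ge0$. Moreover, uniformly over all $r\ge0$ and $T\in\Omega$,
\begin{align}
\pi_r(T)\lesssim\exp\big[H\{2\bar r\xi(T)-\bar r^2-1\}\big].
\label{eq:pi}
\end{align}
\end{lemma}

\Pf
Let $r\le1$. If $\bm v$ is a top unit eigenvector of $\bm G_T$, then $F(r\bm{vv}\tp)=2r\xi(T)-r^2$. Eqs.~(\ref{eq:Y}) and (\ref{eq:one}) give $Z_r\lesssim e^{(1+r^2)H}$. Conversely, the supersets of a $u$-flat set give
\[
Z_r\gtrsim e^{(1-u^2+2ru)H}=e^{\{1+r^2-(u-r)^2\}H}.
\]
Use this for all $u$ in a grid that contains $1$ and whose mesh tends to zero sufficiently slowly. This is permissible because the failure probabilities in the proofs of Lemmas~\ref{lem:basic} and \ref{lem:flat} are exponentially small in $S$. Together with \Eref{eq:range}, the case $u=1$ also gives $\xi_{\max}:=\max_T\xi(T)=1+o(1)$. For $r\ge1$ we have $e^{2rH\xi_{\max}}\le Z_r\le Z_1e^{2(r-1)H\xi_{\max}}$ and $\pi_r(T)\le e^{2H\{\xi(T)-\xi_{\max}\}}$.
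\EndPf

The same estimates show that $e^{(1-u^2+o(1))H}$ sets have level at least $u$, for fixed $u\in(0,1)$. Thus the entropy curve of \cite{SK} is a parabola to leading order, and $r=1$ corresponds to its zero-point. Both RICs are $(1+o(1))\delta$, in agreement with \cite{CJL} for slowly growing $S$.

For a $u$-flat set $K$ and a given sequence $1\le D=o(S)$, define the trap and its boundary by
\[
\mathcal W=\{T\in\Omega:|T\cap K|>|K|/2\},\qquad
\partial\mathcal W=\{T\in\mathcal W:|T\cap K|\le|K|/2+D\}.
\]

\begin{lemma}
\label{lem:neck}
Fix $u\in(0,1]$. W.h.p., for the sets $K$ of Lemma~\ref{lem:flat},
\begin{align}
\sum_{T\in\partial\mathcal W}e^{H\xi(T)^2}\lesssim e^{(1-u^2/4)H},\qquad
\sup_{r\ge0}\pi_r(\partial\mathcal W)\lesssim e^{-u^2H/4}.
\label{eq:neck}
\end{align}
\end{lemma}

\Pf
Let $T\in\partial\mathcal W$ and $J=T\cap K$, so that $\xi(T)\ge\xi(J)=u/2+o(1)$. Take $\bm V=\xi(T)\bm{vv}\tp$, with $\bm v$ a top unit eigenvector of $\bm G_T$. Then $F(\bm V)=\xi(T)^2$. The matrix $\bm V_J$ is positive semidefinite of rank at most one. If its trace is $\theta$, then $F(\bm V_J)\le2\theta\xi(J)-\theta^2\le\xi(J)^2$. By \Eref{eq:Y},
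\[
e^{H\xi(T)^2}\lesssim e^{u^2H/4}\,Y(T|J).
\]
Flatness and \Eref{eq:Y} give $Y(K|\emptyset)\gtrsim e^{u^2H}$. This cancels the factor $e^{|K|L}$ in \Eref{eq:two}, so that $\sum_{T\cap K=J}Y(T|J)\lesssim e^{(1-u^2/2)H}$. Summing over at most $2^S$ sets $J$ proves the first bound. The second follows from \Eref{eq:pi} and $2\bar r\xi-\bar r^2\le\xi^2$.
\EndPf

To bound the relaxation time from above, we need a way out of every set, including atypical ones. The next lemma dismantles all $T\in\Omega$ so that the level falls at most linearly and few routes pass through any one subset.

\begin{lemma}
\label{lem:order}
Fix $\epsilon$ such that $1/\epsilon\ge2$ is an integer. W.h.p.\ one can assign to every $T\in\Omega$ a chain $\emptyset=J_0(T)\subset J_1(T)\subset\dots\subset J_S(T)=T$ with $|J_s(T)|=s$ such that, writing $t=s/S$,
\begin{align}
\xi(J_s(T))&\ge t\xi(T)-4\epsilon&&(T\in\Omega,\ 1\le s\le S),\label{eq:level}\\
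\sum_{T:\,J_s(T)=J}e^{(1-t)H\xi(T)^2}&\le e^{(1-t+15\epsilon)H}&&(|J|=s,\ 0\le s\le S).\label{eq:load}
\end{align}
\end{lemma}

The construction is given in Appendix~\ref{app:order}.

\section{Results}

\begin{theorem}[Lower bound for every ladder]
\label{thm:lower}
Assume \Eref{eq:regime} and fix $r>0$. W.h.p., every ladder that contains $r$ has
\[
\tau\ge\binom NS^{B(r)-o(1)}.
\]
The ladder may have any length and may depend on $\bm A$. The bound remains true if the local update at each rung $r_j$ is any $\pi_{r_j}$-reversible update that replaces at most $D$ columns, for a given sequence $D=o(S)$.
\end{theorem}

\Pf
Let $u=\min\{4r/3,1\}$, which attains the maximum in \Eref{eq:B}. Take disjoint $u$-flat sets $K$ and $K'$, and let $\mathcal W$ be the trap of $K$. It contains all supersets of $K$, and its complement contains all supersets of $K'$ that avoid $K$. By Lemma~\ref{lem:Z},
\begin{align}
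\min\{\pi_r(\mathcal W),1-\pi_r(\mathcal W)\}\gtrsim e^{\{1-u^2+2ru-z(r)\}H}=e^{-(u-r)_+^2H}.
\label{eq:well}
\end{align}
Let $f(\bm x)$ be the number of coordinates of $\bm x$ that lie in $\mathcal W$. Since $\Pi$ is a product measure,
\[
{\rm Var}_\Pi f\ge\pi_r(\mathcal W)\{1-\pi_r(\mathcal W)\}\gtrsim e^{-(u-r)_+^2H}.
\]
Exchanges do not change $f$. A local update changes it by at most one, and can decrease it only when the updated coordinate is in $\partial\mathcal W$. By reversibility and Lemma~\ref{lem:neck},
\[
\mathcal E(f)\le\max_j\pi_{r_j}(\partial\mathcal W)\lesssim e^{-u^2H/4}.
\]
The claim follows from \Eref{eq:tau}. None of the events used depends on the ladder.
\EndPf

\begin{theorem}[Matching upper bound]
\label{thm:upper}
Assume \Eref{eq:regime} and fix $r>0$ and $\epsilon>0$. There is $n_0=n_0(r,\epsilon)$ such that, for every fixed $n\ge n_0$, w.h.p.\ the ladder $r_j=jr/n$, $0\le j\le n$, has
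\[
\tau\le\binom NS^{B(r)+\epsilon}.
\]
\end{theorem}

\Pf
It suffices to obtain the exponent $B(r)+O(\epsilon)$, with an absolute implied constant, when $1/\epsilon\ge2$ is an integer. Let $n\ge\max\{r,r^2\}/\epsilon$ and $\Delta=r/n$, so that $\Delta\le\epsilon$ and $n\Delta^2\le\epsilon$. We use random paths in the manner of \cite{DiS,Sinclair}.

{\em Step 1: a scalar inequality.} For $a,x\ge0$ let
\[
\psi_a(x)=\max_{0\le q\le a}(2qx-q^2)=x^2-(x-a)_+^2,
\]
the maximum being attained at $q=\min\{a,x\}$. For $x,t\in[0,1]$,
\begin{align}
\psi_a(x)-\psi_a(tx)-(1-t)x^2\le B(a).
\label{eq:psi}
\end{align}
If $tx\le a$, the left side is $(t-t^2)x^2-(x-a)_+^2\le B(a)$. On the remaining interval $a/x\le t\le1$ it is affine in $t$ and vanishes at $t=1$, so the bound persists. Also, $B$ is nondecreasing.

{\em Step 2: the path of one configuration.} Fix a rung $r_i$. Let $T$ and $\hat T$ be independent, with laws at most $2\pi_{r_i}$ pointwise. Choose a uniformly random ordered $S$-element set $U$ disjoint from $T\cup\hat T$. Let $x$ be the point of $[0,1]$ nearest to $\xi(T)$, so that $x=\xi(T)+o(1)$ by \Eref{eq:range}. For $0\le s\le S$ and $t=s/S$, define
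\[
T^{(s)}=J_s(T)\cup\{\text{the first }S-s\text{ elements of }U\}.
\]
Let $q_s$ be the largest rung not exceeding $\min\{r_i,tx\}$, and put $q_{S+1}=r_i$. At stage $s=S,S-1,\dots,0$, the configuration $T^{(s)}$ descends rung by rung from $q_{s+1}$ to $q_s$. If $s>0$, it then becomes $T^{(s-1)}$ by one local update. This leads from $(T,r_i)$ to $(U,0)$. We continue to $(\hat T,r_i)$ along the reverse of the corresponding path for $\hat T$.

We claim that, for each half of the path, each stage $s$, each rung $q$ and each $T^*\in\Omega$,
\begin{align}
\Prob\{(T^*,q)\text{ is visited at stage }s\}\le e^{\{B(r)+O(\epsilon)\}H}\pi_q(T^*).
\label{eq:visit}
\end{align}
By symmetry, consider the first half, and let $T$ be a starting point from which this visit is possible. Then $J_s(T)\subseteq T^*$, so $\xi(T^*)\ge tx-5\epsilon$ by eqs.~(\ref{eq:level}) and (\ref{eq:range}). Suppose that $s<S$, or that $s=S$ and $q=q_S$. Then $q\le1$, and $q$ is within $\Delta+1/S$ of $\min\{r_i,tx\}$. Lemma~\ref{lem:Z} gives
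\[
\pi_q(T^*)\ge e^{\{\psi_{r_i}(tx)-1-O(\epsilon)\}H},\qquad
\pi_{r_i}(T)\lesssim e^{\{\psi_{r_i}(x)-1\}H}.
\]
By \Eref{eq:psi},
\begin{align}
\pi_{r_i}(T)\le e^{\{B(r)+(1-t)\xi(T)^2+O(\epsilon)\}H}\pi_q(T^*).
\label{eq:ratio}
\end{align}
For $s=S$ we have $T^*=T$, and \Eref{eq:ratio} is trivial at $q=r_i$. Since $\log\pi_q(T)$ is concave in $q$, it holds for all $q\in[q_S,r_i]$ as well.

Given $T$ and $\hat T$, the probability that $T^{(s)}=T^*$ is at most $\binom{N-2S}{S-s}^{-1}\lesssim e^{-(1-t)H}$. Multiply \Eref{eq:ratio} by this bound and sum over $T$. There are at most $2^S$ possibilities for $J_s(T)\subseteq T^*$, and \Eref{eq:load} applies to each. This proves \Eref{eq:visit}.

{\em Step 3: the displaced configurations.} When one configuration descends by exchanges, each configuration that it passes moves up one rung. For $j<n$ let
\[
\mathcal G_j=\{T\in\Omega:\pi_{r_j}(T)\le e^{3\Delta^2H}\pi_{r_{j+1}}(T)\},
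\]
and let $\mathcal G_n=\Omega$. For $1\le j<n$, the mean of $\pi_{r_j}/\pi_{r_{j+1}}$ under $\pi_{r_j}$ equals
\[
Z_{r_{j-1}}Z_{r_{j+1}}/Z_{r_j}^2\lesssim e^{2\Delta^2H},
\]
because $z'$ is $2$-Lipschitz. For $j=0$, Lemma~\ref{lem:Z} and \Eref{eq:range} show that the ratio is $\lesssim e^{\Delta^2H}$ everywhere. By Markov's inequality, eventually $\pi_{r_j}(\mathcal G_j)\ge1/2$ for all $j$.

{\em Step 4: the full path.} Draw $\bm X$ from $\Pi$ and, independently, $\hat{\bm X}$ from $\bigotimes_j\pi_{r_j}(\cdot\mid\mathcal G_j)$. For $i=0,1,\dots,n$ in this order, transform $X_i$ into $\hat X_i$ along the path of Step 2, realizing changes of rung by exchanges. The displaced configurations return to their places at the end of phase $i$. When the moving configuration is $T^*$ at rung $r_j$ in phase $i$, the state is
\[
\bm y=(\hat X_0,\dots,\hat X_{j-1},T^*,\hat X_j,\dots,\hat X_{i-1},X_{i+1},\dots,X_n).
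\]
The moving configuration is independent of the others, and each displaced $\hat X_l$ lies in $\mathcal G_l$. By \Eref{eq:visit}, the probability of visiting a given $\bm y$ at a specified phase, half, stage and rung is at most
\[
2^ne^{3n\Delta^2H}e^{\{B(r)+O(\epsilon)\}H}\Pi(\bm y).
\]
There are $O(n^2S)$ such specifications. Hence the expected number of visits to $\bm y$ is at most $\Gamma\,\Pi(\bm y)$, with $\Gamma=e^{\{B(r)+O(\epsilon)\}H}$.

Write $\bm x\sim\bm y$ if the two states differ by one move. The expected number of traversals of such a pair is at most $\Gamma\min\{\Pi(\bm x),\Pi(\bm y)\}$, and
\[
\min\{\Pi(\bm x),\Pi(\bm y)\}\le4(n+1)SN\,\Pi(\bm x)P(\bm x,\bm y).
\]
The path has at most $\Lambda=2(n+1)(S+n)$ moves. For any $f$, independence of $\bm X$ and $\hat{\bm X}$ and the Cauchy--Schwarz inequality give
\[
{\rm Var}_\Pi f\le\E\{f(\bm X)-f(\hat{\bm X})\}^2
\le\Lambda\Gamma\sum_{\bm x\sim\bm y}\min\{\Pi(\bm x),\Pi(\bm y)\}\{f(\bm x)-f(\bm y)\}^2
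\lesssim\Gamma\,\mathcal E(f).
\]
Thus $\tau\lesssim\Gamma$.
\EndPf

Although exchanges cannot remove the exponential cost, they do reduce it near the zero-point of the entropy. They also give a way to find the exact RIC.

\begin{theorem}
\label{thm:cons}
Assume \Eref{eq:regime}.

(i) For fixed $r>\sqrt3/2$, w.h.p.\ naive Monte Carlo at $r$ has $\tau\ge\binom NS^{(2-\sqrt3)r-o(1)}$. In this range, $(2-\sqrt3)r>B(r)$.

(ii) For every $\epsilon>0$ there is $n$ such that the following holds w.h.p.\ for the ladder $r_j=j/n$, $0\le j\le n$. From any initial state, with probability at least $1-e^{-S}$, EMC visits a set attaining the RIC within $\binom NS^{1/4+\epsilon}$ steps. The RIC in question is $\delta_S^{\max}$ for $\sigma=1$ and $\delta_S^{\min}$ for $\sigma=-1$.
\end{theorem}

\Pf
(i) Take $u=1$, $D=1$ and $b=\sqrt3/2$. By \Eref{eq:neck}, $\sum_{\partial\mathcal W}e^{H\xi^2}\lesssim e^{b^2H}$, so $\xi\le b+o(1)$ on $\partial\mathcal W$. Since $2r\xi-\xi^2$ increases for $\xi\le r$,
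\[
Z_r\pi_r(\partial\mathcal W)\lesssim e^{(2rb-b^2)H}e^{b^2H}=e^{\sqrt3rH}.
\]
Each of $\mathcal W$ and its complement contains a $1$-flat set, and so has probability $\gtrsim e^{2rH}/Z_r$. Apply \Eref{eq:tau} to the indicator of $\mathcal W$. Finally, $(2-\sqrt3)r-B(r)$ equals $(r-b)^2$ on $[b,1]$ and increases for $r\ge1$.

(ii) A maximizer $T^*$ of $\xi$ has $\pi_1(T^*)\gtrsim1$ by Lemma~\ref{lem:Z}. Also $\log(1/\min\Pi)=O(nH)$. By \Eref{eq:mix}, a block of $\lceil\tau\log(2/\min\Pi)\rceil$ steps ends with $T^*$ at rung $1$ with probability at least $\pi_1(T^*)/2$, whatever its initial state. Run $\lceil2S/\pi_1(T^*)\rceil$ blocks and use Theorem~\ref{thm:upper} with $\epsilon/2$.
\EndPf

These theorems apply to the setting $M=\lfloor\alpha N\rfloor$, $S=\lfloor\rho N\rfloor$ of \cite{SK}, in which rung $r$ corresponds to $|\mu|\to2r\sqrt{\alpha\rho\log(1/\rho)}$. Fix $\alpha$, $r$, $\epsilon$ and, where it occurs, $n$, and use single-column updates. Then there is $\rho_0>0$ such that, for every fixed $\rho<\rho_0$, each conclusion holds with $\epsilon$ in place of $o(1)$, with probability tending to one as $N\to\infty$. Otherwise we could choose $\rho_l\to0$ and then $N_l$ so large that $S_l\to\infty$ and the failure probability exceeds $S_l^{-1/2}$. That sequence satisfies \Eref{eq:regime}, a contradiction.

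\section{Summary and conclusion}

For Gaussian matrices in the sparse limit (\ref{eq:regime}), we found the optimal relaxation exponent $B(r)$ of the EMC sampler of \cite{SK}. It is positive for every $r>0$, and it equals $1/4$ at the zero-point of the entropy. Neither additional temperatures nor reversible updates of $o(S)$ columns can lower it, and an equally spaced ladder of bounded length comes arbitrarily close to it.

The lower bound concerns the spectral gap and mixing from the worst initial state. It does not rule out a faster estimate of a particular observable from a random start. Our results also make no claim at a prescribed density such as $\rho=0.1$, which is used in the experiments of \cite{SK}. The exponent at fixed $\rho$, and the exact exponent of naive Monte Carlo, are not determined here.

\appendices

\section{Existence of flat sets}
\label{app:flat}

We prove Lemma~\ref{lem:flat} by combining a second moment estimate with concentration, a device due to Frieze \cite{Frieze}. Split the columns into two halves. It suffices to find one flat set in a given half. Let $K$ range over its subsets of size $s=\lceil u^2S\rceil$, put $g_K=\bm v_K\tp\bm G\bm v_K$, and let $X$ count the sets with $g_K\ge u$.

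The variable $M\|\bm{Av}_K\|^2$ is chi-squared with $M$ degrees of freedom. Since $\delta\to0$ and $M\delta^2\to\infty$, the moderate deviation principle \cite[Sec.~3.7]{DZ} gives $\Prob(g_K\ge u)=e^{-(u^2+o(1))H}$. Hence $\E X\gtrsim1$.

For symmetric $\bm V$ of bounded Frobenius norm,
\[
\log\E e^{2H{\rm tr}(\bm{VG})}=-\frac M2\{\log\det(\bm I-\sigma\delta\bm V)+\sigma\delta\,{\rm tr}\bm V\}=H\{\|\bm V\|_F^2+O(\delta)\}.
\]
Suppose $|K\cap K'|=cs$. Take $\bm V=\theta(\bm v_K\bm v_K\tp+\bm v_{K'}\bm v_{K'}\tp)$ with $\theta=u/(1+c^2)$, so that $\|\bm V\|_F^2=2\theta^2(1+c^2)$. Markov's inequality gives
\[
\Prob(g_K\ge u,\ g_{K'}\ge u)\lesssim e^{-2u^2H/(1+c^2)}\le e^{-(2-c)u^2H},
\]
where we used $2-(2-c)(1+c^2)=c(1-c)^2\ge0$. The number of such pairs is $\lesssim e^{(2-c)u^2H}$. Therefore $\E X^2\lesssim1$, and $\Prob(X>0)\ge(\E X)^2/\E X^2\ge e^{-o(H)}$.

The variable $\Phi=\max_K\sigma(\|\bm{Av}_K\|-1)$ is an $M^{-1/2}$-Lipschitz function of standard Gaussian variables. Thus
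\[
\Prob(|\Phi-\E\Phi|\ge\eta\delta)\le2e^{-2\eta^2H}.
\]
Choose $\eta\to0$ so slowly that the right side is smaller than both $\Prob(X>0)$ and $e^{-S}$. The event $X>0$ implies $\Phi\ge u\delta/2-O(\delta^2)$, so $\E\Phi\ge(u/2-o(1))\delta$. Except with probability $e^{-S}$, we then have $\Phi\ge(u/2-o(1))\delta$, and some $K$ has $g_K\ge u-o(1)$.

For this $K$, let $\bm w$ be a unit eigenvector of $\bm G_K-u\bm v_K\bm v_K\tp$ with eigenvalue $\gamma$. Let $\theta$ be the point of $[-1,1]$ nearest to $\gamma$. Then
\[
F(u\bm v_K\bm v_K\tp+\theta\bm{ww}\tp)=2ug_K-u^2+2\theta\gamma-\theta^2\ge u^2+\theta^2-o(1).
\]
By \Eref{eq:F}, $\theta=o(1)$, and hence $\gamma=o(1)$.
\hfill$\Box$

\section{Construction of escape routes}
\label{app:order}

We prove Lemma~\ref{lem:order}. Put $\eta_l=2^{-l}\epsilon$ for $1\le l\le4/\epsilon$, and let $\eta$ be the smallest of these numbers. We work on the event of Lemma~\ref{lem:basic} with $R=\lceil2/\eta^2\rceil$ and $m=1/\epsilon$. In Steps 1--3, $T\in\Omega$ is fixed, and all estimates are uniform in $T$.

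{\em Step 1: a low-rank approximation.} Let $\gamma_i$ be the eigenvalues of $\bm G_T$. By the consequence of \Eref{eq:F} noted after it, fewer than $R$ of them exceed $\eta$ in modulus, and the squares of these sum to at most $2$. Hence
\[
\sum_l\eta_l\sum_{i:|\gamma_i|>\eta_l}|\gamma_i|\le2\sum_{i:|\gamma_i|>\eta}\gamma_i^2\le4.
\]
Choose $l$ whose term is at most $\epsilon$. Let $\bm W\in\mathcal V_T$ be the spectral part of $\bm G_T$ with $|\gamma_i|>\eta_l$. Then $\|\bm G_T-\bm W\|\le\epsilon$ and $\|\bm W\|_*\|\bm G_T-\bm W\|\le\epsilon$. For $K\subseteq T$ define $Q_T(K)=\sum_{i,j\in K}W_{ij}^2$. We have
\begin{align}
|F(\bm W_K)-Q_T(K)|=2\,|{\rm tr}\{\bm W_K(\bm G_T-\bm W)\}|\le2\epsilon.
\label{eq:FQ}
\end{align}
Consequently $Q_T(K)\le|K|/S+3\epsilon$ by \Eref{eq:F}. Also $\xi(T)^2-\epsilon\le Q_T(T)\le2$.

{\em Step 2: distributing $Q_T$ over the columns.} We use a fractional form of the orientation argument of Hakimi \cite{Hakimi}. Join a source to every ordered pair $(i,j)\in T^2$ with capacity $W_{ij}^2$. Join that pair to $i$ and to $j$ with infinite capacity, and join every $i\in T$ to a sink with capacity $1/S$. If $K$ is the set of columns on the source side of a finite cut, the cut has capacity at least
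\[
Q_T(T)-Q_T(K)+|K|/S\ge Q_T(T)-3\epsilon.
\]
Let $y_i\in[0,1/S]$ be the flow through $i$ in a maximum flow, and put $y(K)=\sum_{i\in K}y_i$. The max-flow min-cut theorem gives the first of the inequalities
\begin{align}
y(T)\ge\xi(T)^2-4\epsilon,\qquad Q_T(T)-Q_T(K)\ge y(T\setminus K).
\label{eq:y}
\end{align}
The second holds because no flow through $T\setminus K$ comes from a pair inside $K$.

{\em Step 3: ordering the columns.} Let $\bm v$ be a top unit eigenvector of $\bm G_T$. Call $i$ heavy if $v_i^2>S^{-1/2}$; at most $\sqrt S$ indices are heavy. Give them the label $0$, and give the others independent uniform labels in $[0,1]$. For $p\in\{\epsilon,2\epsilon,\dots,1\}$, let $I_p$ be the set of indices with label at most $p$. Define $\bm w$, supported on $I_p$, by $w_i=pv_i$ for heavy $i$ and $w_i=v_i1\{i\in I_p\}$ otherwise. The vector $\bm w-p\bm v$ has independent centered entries of variance at most $S^{-1/2}$, and
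\[
\E\|\bm W(\bm w-p\bm v)\|^2\le2S^{-1/2},\qquad\E\|\bm w\|^2\le p,\qquad{\rm Var}\|\bm w\|^2\le S^{-1/2}.
\]
The variances of $|I_p|/S$ and $y(I_p)$ are at most $1/S$. By Chebyshev's inequality, we can fix labels such that, for all these $p$,
\[
|I_p|/S=p+o(1),\qquad y(I_p)\le p\,y(T)+o(1),\qquad\|\bm w\|^2\le p+o(1),\qquad
\bm w\tp\bm{Ww}=p^2\bm v\tp\bm{Wv}+o(1).
\]
Let $J_s(T)$ consist of the first $s$ indices in order of their labels, and put $t=s/S$.

If $\xi(T)<\epsilon$ or $t\le2\epsilon$, then \Eref{eq:level} follows from \Eref{eq:range}. Otherwise $\bm v\tp\bm{Wv}=\xi(T)$, and $J_s(T)$ contains $I_p$ for a grid point $p\ge t-2\epsilon$. Testing with $\bm w$ gives $\xi(I_p)\ge p\xi(T)-\epsilon-o(1)$, which proves \Eref{eq:level}.

Likewise $J_s(T)\subseteq I_p$ for a grid point $p\le t+2\epsilon$. Since $y(T)\le1$, this gives $y(J_s(T))\le t\,y(T)+3\epsilon$. Combining it with \Eref{eq:y} and $y_i\le1/S$, we obtain
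\begin{align}
Q_T(T)-Q_T(K)\ge(1-t)\xi(T)^2-\frac{|K|-s}S-7\epsilon
\qquad\text{whenever }J_s(T)\subseteq K\subseteq T.
\label{eq:cost}
\end{align}

{\em Step 4: counting the routes through a subset.} We pass to a core outside which the sets are nearly disjoint. This is the spread reduction used for sunflowers \cite{ALWZ}; disjoint extensions play a similar role in \cite{Spencer}. Fix $J$ of size $s$, and define
\[
\omega(T)=e^{(1-t)H\xi(T)^2}1\{J_s(T)=J\},\qquad\omega[K]=\sum_{T\supseteq K}\omega(T).
\]
We must bound $\omega[J]$, which we may assume to be positive. Let $\kappa=4m/\epsilon$, and choose $K\supseteq J$ that maximizes $\kappa^{|K|}\omega[K]$. Then $|K|\le S$ and $\omega[J]\le\kappa^S\omega[K]$. Moreover, $\omega[K\cup\{i\}]\le\omega[K]/\kappa$ for every $i\notin K$.

Draw $T_1,\dots,T_m\supseteq K$ independently with probabilities $\omega(T)/\omega[K]$. Given $T_a$, each of its elements is missing from $T_a'$ with probability at most $m/\kappa$. The loss $d_a=Q_{T_a}(T_a)-Q_{T_a}(T_a')$ therefore has mean at most $4m/\kappa=\epsilon$. Apply \Eref{eq:Y} to the restriction to $T_a'$ of the matrix $\bm W$ belonging to $T_a$. By eqs.~(\ref{eq:FQ}) and (\ref{eq:cost}),
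\[
Y(T_a'|K)\ge e^{H\{Q_{T_a}(T_a')-Q_{T_a}(K)-5\epsilon\}}\ge\omega(T_a)\,e^{-(|K|-s)L-12\epsilon H-d_aH}.
\]
Multiply over $a$ and sum over the tuples of positive weight. Jensen's inequality gives $\E e^{-H\sum_ad_a}\ge e^{-m\epsilon H}$, so
\[
\omega[K]^m\,e^{-m(|K|-s)L-13m\epsilon H}\le\sum_{T_1,\dots,T_m\supseteq K}\ \prod_aY(T_a'|K)\lesssim e^{H+m(S-|K|)L},
\]
where the last step is \Eref{eq:many}. Taking $m$th roots yields $\omega[J]\lesssim\omega[K]\lesssim e^{(1-t+14\epsilon)H}$. This proves \Eref{eq:load}.
\hfill$\Box$

\end{document}
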